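# Teams of Reward-Inaction Automata Are Universal Concept Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study two-action learning automata that use the linear reward-inaction rule and hear only whether their joint classification agreed with the teacher. Such a team can be trapped at any strict mode of its reward matrix. It is proved that a suitable fixed network between the automata and the classification avoids this, with no change to the rule or the payoff. For every concept space described by a small circuit, including disjunctive normal form (DNF), a team of polynomial size converges with high probability to a nearly optimal concept. This holds for any distribution and any teacher, provided that some concept does better than guessing. When examples are drawn from a stored training set, a team reproduces any polynomial-time learning algorithm in polynomial time. With fresh examples, teams learn in polynomial time exactly what a centralized learner can learn from the same feedback.

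## I. INTRODUCTION

A team of learning automata with a common payoff has very little to work with. Each member stores one probability. It sees neither the examples nor the actions of the other members, and at each instant it receives the same single bit as everyone else. This correspondence determines what such a team can learn.

Sastry, Rajaraman, and Ranjan [1] applied a team of this kind to conjunctive concepts. Under the linear reward-inaction ($L_{R-I}$) rule with a small step, a team converges to a mode of its reward matrix [2], [3]. They showed that the correct conjunction is the only nondegenerate mode, provided that the concept is conjunctive and the noise is unbiased. They viewed the team as a *dual neural network*, in which the weights are fixed and the units learn their activation functions. They left open the learning of DNF concepts, the treatment of numerical attributes, and the power of general dual networks.

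We do not try to remove the unwanted modes. We construct networks in which the team, started from equal action probabilities, does not approach them. The rule, the initial state, and the payoff are those of [1]. There are three main results.

1. A team of polynomial size finds a concept within $\epsilon$ of the global optimum of any succinctly described concept space. The noise need not be unbiased, and the teacher need not follow any concept in the space (Theorem 2).
2. With a stored training set, as in the simulations of [1], teams learn in polynomial time every class that is efficiently probably approximately correct (PAC) learnable (Theorem 3 and Corollary 1).
3. With fresh examples, polynomial-time teams are equivalent to arbitrary polynomial-time learners that receive the same feedback (Theorem 4).

The first result takes exponential time, which is unavoidable at that generality. The networks are designed for the proofs, and we make no claim that they are practical.

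## II. CONCEPT LEARNING FROM A COMMON PAYOFF

Nominal attributes and numerical attributes of finite precision are written in binary, so an object is a point of $X=\{0,1\}^n$. Circuits are made of threshold gates with fixed integer weights. The size of a circuit is the length of its description.

*Definition 1:* A *concept space of size $S$* is a family of functions $h(u,\cdot):X\to\{-1,1\}$ indexed by binary descriptions $u$, where $h(u,x)$ is computed by one circuit of size $S$. We take $S\ge n$ and $S\ge|u|$.

Conjunctions, DNF expressions with a given number of terms, and neural networks with a given architecture and precision all form spaces of polynomial size.

### A. Problem Definition

An *environment* is an unknown distribution of pairs $(x,y)$, where $y\in\{-1,1\}$ is the teacher's classification of $x$. This allows overlapping classes, errors of measurement, and a biased teacher. Put

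$$\nu(x)=\Pr(x,+1)-\Pr(x,-1),\qquad c(\phi)=E[y\phi(x)]=\sum_x\nu(x)\phi(x).$$

Then $\|\nu\|_1\le1$. The probability that a concept $h$ agrees with the teacher is

$$J(h)=\frac{1+c(h)}2. \tag{1}$$

The goal is to approach $J^*$, the maximum of $J$ over the concept space.

For a vector $z$ on $X$ and a set $B$, we write $z(B)=\sum_{x\in B}z(x)$. The parameters $\epsilon,\delta,\gamma$ lie in $(0,1/2]$. The letter $C$ denotes a sufficiently large absolute constant.

## III. A TEAM OF AUTOMATA FOR ARBITRARY CONCEPTS

### A. Learning Automata and Dual Networks

*Definition 2:* A *dual network* consists of $M$ automata with actions $a_i\in\{-1,1\}$ and a fixed deterministic circuit $F(a,x)\in\{-1,1\}$.

Automaton $i$ chooses $+1$ with probability $p_i$, independently of the others. Initially $p_i=1/2$. At each instant an independent pair $(x,y)$ is drawn from the environment. The common payoff is $\beta=1$ if $F(a,x)=y$, and $\beta=0$ otherwise. Every automaton applies the $L_{R-I}$ rule

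$$p_i\leftarrow p_i+\mu\beta\,(\mathbf 1[a_i=1]-p_i) \tag{2}$$

with the same constant step $\mu$.

The team *settles on $h$ by instant $k$* if $F(a,\cdot)=h$ at every instant from $k$ onward.

Some of our circuits contain random constants. These are drawn once, independently of the environment, and never change. When we say that a network *can be drawn*, we mean in time polynomial in its size. Probabilities of success include this drawing.

### B. Construction of the Network

We first identify a kind of sequential computation that a team can carry out.

*Definition 3:* A *comparison program* consists of an output circuit $h(b_1,\dots,b_q,x)$ and $q$ test circuits

$$\phi_j(b_1,\dots,b_{j-1},x,r),\qquad j=1,\dots,q.$$

All take values in $\{-1,1\}$, and $r$ is a string of $K\ge1$ fair coins. The *value* of test $j$ is $c_j(b)=E[y\phi_j]$, where the expectation includes $r$. The *answers* are defined in order by $b_j^*=\operatorname{sign}c_j(b^*)$, and the *result* is $h^*=h(b^*,\cdot)$. The program has *margin $\gamma$* in an environment if

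$$|c_j(b^*)|\ge\gamma\quad\text{for all }j,\qquad c(h^*)\ge\gamma .$$

Fix a program and $\gamma$. By appending copies of the first test, we may assume that $q$ is a power of two. Let $\rho$ be the power of two in $(\gamma/4,\gamma/2]$. Let $R\ge4$ be the least power of two such that

$$2q(2/3)^{R-1}\le\frac{\gamma^3}{1040\,q^4R^3}. \tag{3}$$

Thus $R=O(\log(q/\gamma))$.

The team has $q$ blocks of $R$ *working automata*, with actions $a_{ji}$. A block is *unanimous with value $b_j$* if all its members play $b_j$. The remaining automata are grouped in disjoint triples, and the product of the actions in a triple serves as a coin. All automata obey (2).

The circuit $F$ acts as follows.

1. If all blocks are unanimous, with values $b$, output $h(b,x)$.
2. Otherwise, use coins to choose a block $j$, a member $i$ of that block, a string $r$, and a flag. With fair coins these choices are uniform, except that the flag is set with probability $\rho$.
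3. If the flag is set and blocks $1,\dots,j-1$ are unanimous, output $a_{ji}\,\phi_j(b_1,\dots,b_{j-1},x,r)$.
4. In the remaining case, output one further coin.

A block has almost no effect on the payoff until the earlier blocks become unanimous. It is then drawn toward the answer to its own test. As it moves, it gives the earlier blocks an additional reason to remain unanimous. The blocks therefore decide in order, although the team has no clock.

### C. Analysis of the Learning Algorithm

*Theorem 1:* The network above has $O(q\log(q/\gamma)+K)$ automata. Its size is polynomial in the size of the program and in $\log(1/\gamma)$. Suppose that the program has margin $\gamma$ and that

$$0<\mu\le(\gamma\delta/qK)^C .$$

Then, with probability at least $1-\delta$, the team settles on $h^*$ by instant $(q/\gamma)^C\mu^{-1}\log(1/\mu)$.

*Proof:* See Appendix A.

*Remark 1:* The margin enters the time polynomially but the size only logarithmically. A small team can therefore respond to exponentially weak differences in payoff.

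Our next step is to give the team a more convenient set of instructions.

*Definition 4:* A *measuring procedure* of tolerance $\tau$ is a straight-line program that ends by naming a concept. Each instruction stores new bits and is of one of three kinds.

1. *Logic:* Store a constant, or a Boolean function of two stored bits.
2. *Measurement:* Store a number within $\tau$ of $s\,c(\phi)$. Here $\phi:X\to[-1,1]$ is computed in binary, by a fixed circuit, from $x$ and the stored bits. The *scale* $s>0$ is unknown but is the same for all measurements.
3. *Search:* Decide whether some string $v$ makes a fixed circuit accept $v$ together with the stored bits.

The length $\ell$ of the procedure includes the sizes of its circuits.

*Lemma 1:* Let $g_1,\dots,g_L:X\to[-1,1]$ be computed by circuits, and let $0<\gamma_0\le1$. There is a power of two $\kappa\ge\gamma_0\delta/(CL)$, determined by $\gamma_0,\delta,L$, with the following property.

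Every measuring procedure can be converted, using random constants, into a comparison program. Its size is polynomial in $\ell$, the total size of the $g_i$, and $\log(1/\kappa\tau\delta)$. In any environment with

$$\max_i|c(g_i)|\ge\gamma_0, \tag{4}$$

the following hold with probability at least $1-\delta$.

1. The answers form an execution of the procedure with a scale $s\in[\kappa,1]$.
2. Tests for searches have absolute value at least $\kappa2^{-\mathrm{poly}(\ell)}$. All other tests have absolute value at least $\kappa\tau\delta/(C\ell)$.

The scale does not depend on the procedure. We call $g_1,\dots,g_L$ the *reference list*.

*Proof:* A function with dyadic values in $[-1,1]$ is the mean of a test, obtained by comparing it with a number read from the coins. Such means can be multiplied by using independent coins, and averaged by selecting with coins. We therefore describe each test by its mean.

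Pad $L$ to a power of two. Let $D$ be the least power of two that is at least $2/\delta$. Draw $\zeta_i$ independently and uniformly from $\{1/D,2/D,\dots,1\}$. The first test has mean

$$g=L^{-1}\sum_i\zeta_ig_i .$$

Fix every coefficient except one for which $|c(g_i)|\ge\gamma_0$. The $D$ possible values of $c(g)$ are then at least $\gamma_0/(LD)$ apart. Let $\kappa$ be the largest power of two not exceeding $\gamma_0/(2LD)$. Except with probability $\delta/2$, we have $t=|c(g)|\ge\kappa$.

Put $g^+=b_1g$ and $s=\kappa/t$. Once the first answer is known, $c(g^+)=t>0$.

To store a bit $v\in\{-1,1\}$ computed from earlier answers, use the test $vg^+$. Its value is $vt$.

For a measurement, the test $(\kappa\phi-\theta g^+)/2$ has value

$$\frac t2\,(s\,c(\phi)-\theta).$$

Round $\tau$ down to a power of two. Binary search over the points $\theta\in[-1,1]$ of a grid $\theta_0+\tau\mathbb Z$ locates $s\,c(\phi)$ within $\tau$.

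To obtain a margin, let $D'$ be the least power of two that is at least $2\ell/\delta$. For each measurement, draw a separate offset $\theta_0$ uniformly from the multiples of $\tau/D'$ in $[0,\tau)$. The number being measured is independent of this offset. At most one offset brings the grid closer to it than $\tau/(2D')$. The probability that this happens in any measurement is at most $\delta/2$.

For a search, let $W(v)\in\{0,1\}$ indicate acceptance. Read $v$ from the coins and use the test

$$g^+\,(W(v)-2^{-|v|-1})/2 .$$

Its value is positive exactly when an accepted string exists. Its absolute value is at least $t2^{-|v|-2}$. ∎

The next two lemmas show that a few measurements suffice to summarize an environment.

*Lemma 2:* For every integer $Q\ge1$ there is a family $\mathcal B$ of $\mathrm{poly}(n,Q)$ subsets of $X$ with the following property. Given estimates within $\tau$ of all $z(B)$, $B\in\mathcal B$, one can compute in polynomial time a vector $\hat z$ of polynomial support such that

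$$\|\hat z-z\|_\infty\le n\|z\|_1/Q+2\tau .$$

*Proof:* Regard $x$ as an integer below $2^n$. Take all residue classes modulo each of the first $Q$ primes. For each class and each bit position, take also the two halves into which that bit splits the class.

From each class form one candidate point, choosing each bit according to the half whose estimate is larger in absolute value. At a candidate $x$, let $\hat z(x)$ be the average of the estimates for the $Q$ classes containing $x$. Put $\hat z=0$ elsewhere.

Let $e=n\|z\|_1/Q$. Two distinct points are congruent modulo at most $n$ primes. Hence the other points in the class of $x$ have total absolute weight at most $e$, on average over the primes. So the error at a candidate is at most $e+\tau$.

For every $x$, some prime leaves weight at most $e$ on the other points of its class. If $|z(x)|>e+2\tau$, that class produces $x$ as its candidate. This bounds the error at the remaining points. ∎

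*Lemma 3:* Fix a concept space of size $S$. One can draw a family of $\mathrm{poly}(S,1/\epsilon,\log(1/\delta))$ subsets of $X$, each with a circuit of polynomial size, and choose $\tau\ge2^{-n}(\epsilon/Cn)^4$, so that the following holds.

For each fixed $z$ with $\|z\|_1\le1$, with probability at least $1-\delta$, any estimates within $\tau$ of the numbers $z(B)$ determine a polynomial-time computable score $\hat c(u)$ such that

$$\Big|\hat c(u)-\sum_xz(x)h(u,x)\Big|\le\epsilon\qquad\text{for all }u .$$

If all the estimates are zero, the score is zero.

*Proof:* See Appendix B.

*Theorem 2 (Global optimality):* For every concept space of size $S$, a dual network of size $\mathrm{poly}(S,1/\epsilon,\log(1/\delta))$ can be drawn with the following property.

Take any environment with $J^*\ge1/2+\epsilon$ and any $\mu\le2^{-\mathrm{poly}(S,1/\epsilon,\log(1/\delta))}$. With probability at least $1-\delta$, the team settles on a concept $h$ of the space satisfying

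$$J(h)\ge J^*-\epsilon .$$

*Proof:* Let $c^*=2J^*-1\ge2\epsilon$. Draw two independent families from Lemma 3, with accuracy $\epsilon/8$ and failure probability $\delta/4$. Let $\tau$ be their tolerance.

The indicators of the first family form the reference list. Apply Lemma 3 to $z=\nu$. If $|\nu(B)|\le\tau$ for every set of the family, then zero estimates are valid. They give the zero score, which contradicts $c^*\ge2\epsilon$ whenever the lemma succeeds. Thus (4) holds with $\gamma_0=\tau$, except with probability $\delta/4$. Let $\kappa$ be given by Lemma 1 with failure probability $\delta/4$.

Use the following procedure, with tolerance $\kappa\min(\tau,\epsilon/4)$.

1. Measure every set of the second family.
2. For each power of two $s'\in[\kappa,1]$, divide the measurements by $s'$ and form the score of Lemma 3. Find a description that maximizes this score. Polynomially many searches suffice: first find the maximum by binary search, and then fix the description one bit at a time.
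3. Measure each concept so obtained, and name the one with the largest measurement.

One choice of $s'$ satisfies $s\le s'<2s$. For it, the divided measurements are estimates within $\tau$ for $z=\lambda\nu$, where $\lambda=s/s'\in(1/2,1]$. This vector is independent of the second family. Except with probability $\delta/4$, the score is therefore within $\epsilon/8$ of $\lambda c(h)$ for every concept $h$.

A maximizer of this score has correlation at least $c^*-\epsilon/2$. Step 3 loses at most a further $\epsilon/2$. Hence the result satisfies

$$c(h)\ge c^*-\epsilon\ge\epsilon .$$

Lemma 1 now gives a comparison program of polynomial size with a known margin $2^{-\mathrm{poly}}$. Apply Theorem 1 with failure probability $\delta/4$, and use (1). ∎

*Remark 2:* If $J^*<1/2+\epsilon$, guessing is already within $\epsilon$ of the optimum. The theorem thus covers every environment in which there is something to learn.

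We turn to polynomial time. A *training set* is a list of $m$ labelled objects in which no object has both labels. Repetitions are allowed. At each instant the environment selects an entry uniformly, and the teacher independently reverses its label with an unknown probability $\sigma\le\sigma_0<1/2$.

*Theorem 3 (Training sets):* Let $A$ be a randomized algorithm that maps $m$ labelled objects, in time $T$, to a concept in a space of size $S$. Fix its random tape and a permutation of $m$ items. For a training set, let $h$ be the output of $A$ on the list obtained by sorting the entries and applying the permutation.

There is a bound $P=\mathrm{poly}(T,m,S,1/\delta,1/(1-2\sigma_0))$ for which a dual network of size at most $P$ can be drawn with the following property. For every training set on which $h$ is right more than half the time, and every $\mu\le1/P$, the team settles on $h$ by instant $P\mu^{-1}\log(1/\mu)$ with probability at least $1-\delta$.

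*Proof:* Let $k(x)$ be the multiplicity of $x$, signed by its label. Then $\nu=(1-2\sigma)k/m$ and $\|k\|_1=m$.

Take the family of Lemma 2 with $Q=20nm^2$. Since $Q>nm$, some residue class contains exactly one of the distinct training objects. The family is therefore a reference list with $\gamma_0=(1-2\sigma_0)/m$.

Measure all its sets with tolerance $\kappa(1-2\sigma_0)/(40m^2)$. The vector being measured is $z=\lambda k/m$, where $\lambda=s(1-2\sigma)$. Lemma 2 gives

$$\|\hat z-z\|_\infty\le\lambda/(10m^2).$$

The training objects are therefore exactly the points at which $|\hat z(x)|\ge\|\hat z\|_\infty/(2m)$.

Let $\hat\lambda$ be the sum of $|\hat z|$ over these points. It is within $\lambda/(10m)$ of $\lambda$. Hence $m\hat z(x)/\hat\lambda$ is within $1/4$ of $k(x)$, and rounding recovers the training set.

Logic instructions now run $A$. No searches are used, and $c(h)\ge(1-2\sigma_0)/m$. By Lemma 1 the margin is inverse polynomial, and Theorem 1 applies. ∎

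*Corollary 1:* Every class that is PAC learnable in polynomial time [4] is learned under every distribution by a dual network of polynomial size, in polynomial time, from a random training set of polynomial size. The teacher may have any unbiased noise rate up to $\sigma_0$.

*Proof:* In Theorem 3, choose the tape and the permutation uniformly. The permuted list is again an independent sample. Let $A$ run the PAC learner on the first quarter of it, with error $\min(\epsilon,\delta/12)$ and failure probability $\delta/3$.

If the learner succeeds, Markov's inequality shows that its output is right on at least three quarters of the remaining entries, except with probability $\delta/3$. It is then right on at least $9/16$ of the training set. Apply Theorem 3 with failure probability $\delta/3$. ∎

For fresh examples there is an exact characterization. A *correlational query* names a circuit $\phi:X\to[-1,1]$ and receives $c(\phi)$ within a stated tolerance.

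*Theorem 4 (Fresh examples):* Consider any family of noise-free environments. Let "learnable" mean learnable to error $\epsilon$, with probability $1-\delta$, using resources polynomial in $n,1/\epsilon,1/\delta$. For each fixed $\sigma_0<1/2$, the following are equivalent.

1. The family is learnable by correlational queries of inverse polynomial tolerance.
2. It is learnable by an algorithm that repeatedly names a classifier and hears whether it was right on a fresh example.
3. It is learnable by a dual network under rule (2), with any unknown unbiased noise rate up to $\sigma_0$.

*Proof:* An algorithm can simulate the team, so 3) implies 2).

Suppose that the algorithm in 2) uses $T$ responses. Replace each response by a coin whose bias is obtained from one query of tolerance $\delta/T$. The distribution of the output changes by at most $\delta$ in total variation. So 2) implies 1).

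Assume 1). We may take $\epsilon\le1/4$. Let the query algorithm have tolerance $\tau_0\le1/2$, error $\epsilon/2$, and failure probability $\delta/4$. Write $c_0$ for correlation without noise.

To obtain a reference list, run the algorithm in advance, answering every query with zero. List its queries and its output. Either some query has $|c_0|>\tau_0$, or the run agrees with the valid oracle that answers zero whenever permitted. Under that oracle the output has $c_0\ge1/2$, except with probability $\delta/4$. Thus (4) holds with $\gamma_0=(1-2\sigma_0)\tau_0$.

Measurements now estimate $\lambda c_0$ for an unknown $\lambda\in[\lambda_0,1]$, where $\lambda_0=\kappa(1-2\sigma_0)$. Put $\tau=\lambda_0\min(\tau_0,\epsilon)/2$. For each $\lambda'$ in a grid of spacing $\tau$ on $[\lambda_0,1]$, run the algorithm on a new tape, with measurements divided by $\lambda'$. Stop each run at the algorithm's time bound.

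Some $\lambda'$ is within $\tau$ of $\lambda$, and its run receives answers within $2\tau/\lambda_0\le\tau_0$ of the truth. Measure the outputs of all runs and keep the best. This adds at most $\epsilon/2$ to the error, and the result has $c\ge(1-2\sigma_0)/2$. Lemma 1 and Theorem 1 give 3). ∎

## IV. DISCUSSION

Earlier automata methods reach a global optimum by changing the learning rule. Thathachar and Sastry [5] maintain estimates of the whole reward matrix, whose size is exponential in the number of players. Thathachar and Phansalkar [6] add a random perturbation to the update. Theorem 2 keeps rule (2) and uses polynomially many probabilities. It also goes beyond [1] for conjunctions, since the teacher may be arbitrary and no restarts are needed.

The closest general result is due to Feldman [7], who showed that evolution in Valiant's model is equivalent to learning by correlational queries. Reducing queries to comparisons, and recording their answers in the hypothesis, are ideas from that work. There, a mutation algorithm written for the problem proposes the candidates, and a selection rule compares their estimated performances. A team has neither mechanism. Theorem 1 shows that the simultaneous updates (2) can supply the sequencing, the comparisons, and the memory.

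Abbe and Sandon [8] proved that stochastic gradient descent on a designed network can reproduce any efficient learner. Abbe *et al.* [9] showed that sufficiently precise gradients allow individual examples to be extracted from a batch, and Theorem 3 follows their plan of first recovering the examples. In those models every weight receives its own derivative. Here the entire network receives one bit per instant. Andrade, Frongillo, and Piliouras [10] proved that replicator dynamics in general matrix games are Turing complete. Their result concerns neither a common payoff nor efficient learning.

Lemmas 2 and 3 adapt known sketching methods. Prime moduli and bit tests are used for sparse recovery in [11], and sampling by levels of magnitude comes from [12].

Known lower bounds show that the distinctions between our theorems are necessary. By the simulation in Theorem 4, lower bounds for correlational queries apply to teams. Parities require exponentially many queries or an exponentially small tolerance [13]. For DNF under arbitrary distributions the corresponding bound is $2^{\Omega(n^{1/3})}$ [14]. Theorem 2 therefore cannot have a polynomial time bound. Even conjunctions cannot be learned to vanishing error under all distributions with polynomial resources [15]. Hence Corollary 1 becomes false if the training set is replaced by fresh examples.

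## V. THE TEAM AS A SHALLOW PARALLEL NETWORK

The adaptive unit of [1] chooses between two activation functions. One is identically 1, and the other vanishes exactly at zero. When its net input is held at zero, such a unit outputs its own choice. Every network of Definition 2 can therefore be built from these units and fixed threshold gates.

The depth of the network does not grow with the length of the computation. In Lemma 1, each logical step is a separate test that reads only a few earlier answers. The team performs these steps one after another as it learns.

More precisely, the networks of Theorems 2 and 3 have depth $d+O(1)$, where $d$ is the depth of the circuit $h(u,x)$. There are three points to check.

1. Unanimity, selection by coins, and comparison of binary numbers have constant depth.
2. The sets in Lemmas 2 and 3 are intersections of conditions on single bits, parities, and residues modulo small primes. Each condition depends on one sum with polynomially bounded integer weights, so it has a threshold circuit of constant depth.
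3. In a search, append the values of all gates of $W$ to the guessed string and check the gates in parallel. The margin remains $2^{-\mathrm{poly}}$.

## VI. EXAMPLES

*Example 1:* Consider disjunctions of $t$ terms. Each term restricts every nominal attribute to a subset and every $b$-bit numerical attribute to an interval. This space has a circuit of constant depth. Its size is polynomial in $t$, $b$, the number of attributes, and the number of nominal values.

By Theorem 2, a network of polynomial size and constant depth settles on a nearly optimal expression of this form. The endpoints of the intervals are learned to full precision, without one automaton for each of the $2^b$ values. This gives both extensions proposed in [1] for attributes of finite precision.

*Example 2:* Conjunctions, decision lists, linear threshold functions, and parities are efficiently PAC learnable. By Corollary 1, a team learns each of them in polynomial time from a training set, under every distribution.

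## VII. CONCLUSION

A fixed network of polynomial size is enough to lead a team of $L_{R-I}$ automata to a nearly optimal concept in any succinctly described space. Up to polynomial factors, decentralization costs nothing when examples are fresh. With a stored training set, the restriction to one bit of feedback also costs nothing.

Our networks contain random constants, depend on $\epsilon$ and $\delta$, and rely on the usual initial probabilities $1/2$. Their reward matrices may still have poor modes. It remains open whether simple architectures, such as a disjunction of the conjunctive teams of [1], have comparable guarantees on broad classes of distributions.

## APPENDIX

### A. Proof of Theorem 1

Let $K'$ be the total number of coins used by $F$. Then $K'=K+O(\log(q/\gamma))$ and $M=qR+3K'$, which gives the bounds on size.

Rule (2) treats the two actions symmetrically. By relabelling actions and changing the signs of tests, we may assume that $b_j^*=1$ for every $j$. Then $c_j=c_j(b^*)\in[\gamma,1]$.

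We use the following notation:

$$N=qR,\quad \alpha=\frac\rho N,\quad \Gamma=\frac{\alpha\gamma}2,\quad \xi=\frac\gamma N,\quad \omega=\mu^{1/3},\quad \eta=2q(2/3)^{R-1}+8K'\mu,$$

$$k_0=\Big\lceil\frac{64N}{\Gamma\mu}\Big\rceil,\qquad k_1=qk_0+\Big\lceil\frac8{\Gamma\mu}\ln\frac2{\mu\delta}\Big\rceil .$$

We have $\Gamma\ge\gamma^2/(8N)$ and $\mu qk_0\le65qN/\Gamma$. Also, $\mu k_1$ is at most a polynomial in $q/\gamma$ times $\log(1/\mu)$. By (3) and the bound on $\mu$, we get $\eta\le\gamma^3/(520qN^3)$ and

$$\eta\le\Gamma/4,\qquad \eta\mu qk_0\le\xi,\qquad \omega\le\xi/4,\qquad M\omega\mu k_1\le\delta/2. \tag{5}$$

We show that the team settles by instant $k_1$.

*Part I: The expected motion.* Put $w_i=2p_i-1$. Rule (2) becomes $\Delta w_i=\mu\beta(a_i-w_i)$. The function $V(w)=E[yF(a,x)]$ is multilinear, and $\beta=(1+yF)/2$. Hence the drift is

$$E[\Delta w_i\mid w]=\frac\mu2(1-w_i^2)\,\partial_iV. \tag{6}$$

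Call a state *regular* if $w_i\ge-\xi$ for all working automata and $|w_i|\le2\omega$ for all coin automata.

In a regular state, a coin automaton has $|\partial_iV|\le4\omega^2$, because $V$ depends on its triple only through the product of the three means. Each coin has mean at most $8\omega^3=8\mu$ in absolute value. Replacing all coins by fair ones therefore changes the derivative for a working automaton by at most $8K'\mu$.

Suppose that the coins are fair. Let $I_j$ indicate that all blocks before $j$ are unanimous with value $1$. If no block is unanimous with value $-1$, the expectation of $yF$ given the working actions is

$$\alpha\sum_{j=1}^qI_jc_j\sum_{i=1}^Ra_{ji}+I_{q+1}\Big(c(h^*)-\frac\rho q\sum_jc_j\Big). \tag{7}$$

The last bracket is nonnegative, since $c(h^*)\ge\gamma\ge\rho$.

On the remaining action combinations, (7) differs from the true expectation by at most 2. In a regular state, those combinations have probability at most $q(2/3)^{R-1}$, even when one action is prescribed. Let $V_1$ be the mean of (7). It follows that, for a working automaton,

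$$|\partial_iV-\partial_iV_1|\le\eta .$$

Put $G_j=E[I_j]$. For an automaton in block $j$ and any $l>j$, the derivative of $G_l$ lies in $[0,G_j/2]$. Thus its derivative of $V_1$ is at least

$$\alpha\gamma G_j-\alpha qR\,\xi\,G_j/2=\Gamma G_j .$$

In every regular state, a member of block $j$ consequently has

$$\partial_iV\ge\Gamma G_j-\eta. \tag{8}$$

*Part II: The blocks decide in order.* Write each $w_i(k)$ as the sum of its drifts plus a martingale starting at zero. The martingale increments have conditional variance at most $\mu^2$. By the maximal inequality, the probability that any of these martingales exceeds $\omega$ in absolute value by instant $k_1$ is at most

$$M\mu^2k_1/\omega^2=M\omega\mu k_1\le\delta/2 .$$

Suppose that none does. We prove the following by induction on $k\le k_1$.

(a) The state at instant $k$ is regular.

(b) If $k\ge jk_0$, every member of block $j$ has $w_i(k)\ge1-1/N$.

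Assume both statements before instant $k$. For a coin automaton, (5) and (6) give

$$|w_i(k)|\le2\omega^2\mu k_1+\omega\le2\omega .$$

Now take a member of block $j$. By (8), its drift is always at least $-\mu\eta/2$. From instant $(j-1)k_0$ onward, (b) gives $G_j\ge1/2$. Its drift is then at least

$$\frac{\mu\Gamma}8(1-w_i^2)\ge0. \tag{9}$$

Hence $w_i(k)\ge-\mu\eta qk_0/2-\omega\ge-\xi$. This proves (a).

Suppose that $k\ge jk_0$. At some instant in $[(j-1)k_0,jk_0)$ we must have had $w_i>1-1/(2N)$. Otherwise $1-w_i^2\ge1/(4N)$ throughout that interval. By (9), $w_i$ would then have increased by at least

$$k_0\mu\Gamma/(32N)-2\omega\ge2-2\omega>1+\xi,$$

which is impossible. After that instant the drift is nonnegative, so

$$w_i(k)\ge1-1/(2N)-2\omega\ge1-1/N .$$

This proves (b).

*Part III: The team settles.* Let $Z=\sum(1-w_i)$, where the sum is over the working automata. Let $A_k$ be the event that (a) and (b) hold through instant $k$. Part II shows that $\Pr(A_{k_1})\ge1-\delta/2$.

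On $A_{qk_0}$ we have $Z(qk_0)\le1$. For $qk_0\le k<k_1$, (9) gives

$$E[Z(k+1)\mathbf 1_{A_{k+1}}]\le(1-\mu\Gamma/8)\,E[Z(k)\mathbf 1_{A_k}].$$

Therefore

$$E[Z(k_1)\mathbf 1_{A_{k_1}}]\le\mu\delta/2. \tag{10}$$

At any instant, the probability that some working automaton plays $-1$ is at most $Z/2$. If none does, the network computes $h^*$, whatever the coins may be. The reward then has probability at least $1/2$, and a reward multiplies $Z$ by $1-\mu$.

Sum over the first instant, from $k_1$ onward, at which a working automaton plays $-1$. Given the history up to $k_1$, the probability that this ever happens is at most

$$\frac{Z(k_1)}2\sum_{k\ge0}(1-\mu/2)^k=\frac{Z(k_1)}\mu .$$

By (10), the total probability of failure is at most $\delta$. ∎

### B. Proof of Lemma 3

Put

$$t=(\epsilon/20n)^2,\qquad t_j=t2^{-j},\qquad Q=\lceil32n(n+1)/t^2\rceil,\qquad \tau=t^22^{-n}/4 .$$

Let $[v]_a$ denote $v$ clipped to $[-a,a]$. Define

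$$\psi_0(v)=v-[v]_{t_0},\qquad \psi_j(v)=[v]_{t_{j-1}}-[v]_{t_j}\quad(1\le j\le n).$$

Each $\psi_j$ is 1-Lipschitz and vanishes for $|v|\le t_j$. For $j\ge1$, we also have $|\psi_j(v)|\le\min(t_j,|v|)$. The sum of the $\psi_j(v)$ is within $t2^{-n}$ of $v$.

Draw a uniform affine map from $\mathbb F_2^n$ to itself. Let $H_j$ be the set of points whose image begins with $j$ zeros, so that $H_0=X$. For each $j$, the events $x\in H_j$ are pairwise independent and have probability $2^{-j}$. Put $z_j=z\mathbf 1_{H_j}$. For a fixed concept $h$, define

$$Y=\sum_{j=0}^n2^j\sum_x\psi_j(z_j(x))\,h(x).$$

The mean of $Y$ is within $t$ of $\sum_xz(x)h(x)$. The term $j=0$ is constant. Each other term has variance at most

$$2^j\sum_x\psi_j(z(x))^2\le2^jt_j\|z\|_1\le t .$$

So $Y$ has standard deviation at most $n\sqrt t$. By the inequalities of Chebyshev and Markov, with probability at least $7/8$ we have both

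$$|Y-EY|\le4n\sqrt t\qquad\text{and}\qquad\sum_j2^j\|z_j\|_1\le16(n+1). \tag{11}$$

Measure the sets $H_j\cap B$, where $B$ ranges over the family of Lemma 2. When (11) holds, that lemma turns any valid estimates into vectors $\hat z_j$ with

$$\|\hat z_j-z_j\|_\infty\le t^22^{-j}=t\,t_j .$$

Let $\hat Y$ be obtained from $Y$ by substituting $\hat z_j$ for $z_j$. It is computable in polynomial time, because each $\hat z_j$ has polynomial support.

A point with $|z_j(x)|\le t_j/2$ contributes nothing to level $j$ of either sum. There are at most $2\|z_j\|_1/t_j$ other points. Hence

$$|\hat Y-Y|\le2t\sum_j2^j\|z_j\|_1\le32(n+1)t .$$

Under (11), the total error is at most $t+4n\sqrt t+32(n+1)t\le\epsilon$.

Repeat the construction independently $O(S+\log(1/\delta))$ times, and let $\hat c(u)$ be the median of the values $\hat Y$ for $h(u,\cdot)$. There are at most $2^S$ descriptions. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every description satisfies (11) in a majority of the repetitions. Finally, zero estimates give $\hat z_j=0$, and hence the zero score. ∎
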